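# Approximation of Beeline Tariffs by Zone Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zone tariff uses the number of traversed zones as a substitute for distance. We determine how accurate this substitute can be in a continuous model. A square is divided into zones with piecewise smooth borders, passengers travel in straight lines between arbitrary points, and the reference price is the beeline distance. Trips may traverse at most $\kappa$ zones.

With multiple counting, the smallest maximum deviation over all zone maps and all price functions is $\kappa^{-6/7}$, up to logarithmic factors. The same rate holds for the root mean square deviation under uniform demand and affine prices. It is attained by connected zones with circular borders and by prices with the no-elongation and no-stopover properties. In contrast, under uniform demand the mean absolute deviation can be made $O(\kappa^{-1}\log^2\kappa)$, and single counting with disconnected zones attains a root mean square deviation of $O(\kappa^{-1})$.

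**Keywords:** public transport, fare structure design, zone tariff, beeline tariff, discrepancy, Steinhaus longimeter

## 1 Introduction

### 1.1 Zone Tariffs and Beeline Tariffs

An operator who replaces a distance tariff by a zone tariff wants few price levels and small changes in the fares. Schöbel and Urban [SU25] model such a transition by treating the old fares as reference prices and minimizing the deviation from them. They distinguish *multiple counting*, where every entry into a zone counts, from *single counting*, where only different zones count. They also distinguish connected from arbitrary zones. All four resulting design problems are NP-hard.

We ask how small the optimal deviation is when the reference is a beeline tariff. In a region of unit size, $\kappa$ price levels cause a rounding error of order $1/\kappa$. It is not clear that zones can come close to this, because one set of borders has to serve all positions and directions of travel. A grid of square zones, for example, charges diagonal trips about $\sqrt2$ times as much per kilometer as horizontal trips, however fine it is.

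### 1.2 Literature Review

**Zone Tariff Design.** Hamacher and Schöbel [HS04] consider absolute, squared and maximum deviations from reference prices, and we study the same three objectives. Complexity results, heuristics and integer programs are given in [HS04, BK03, OB17, SU25]. These works concern the computation of a good tariff for a given network.

**Measuring Length by Counting Crossings.** Steinhaus [Sth30] estimated lengths by counting crossings with several families of parallel lines. Steinerberger [Ste26] asked how well a curve system of length $L$ in a convex domain can reproduce the lengths of *full chords*. He obtained an error of $O(L^{1/3})$ crossings in general and $O(1)$ in the disk. For domains with piecewise smooth boundary, Korsky [Kor26b] obtained $O(\log^{3/2}L)$.

Trips, however, start and end inside the region. The best earlier bound known to us that covers all segments is $O(L^{1/5}\log^{2/5}L)$. It follows from the proof in [Kor26a], which shifts the families of Steinhaus at random. We know of no earlier polynomial lower bound for arbitrary curve systems.

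**Irregularities of Distribution.** For point sets, lower bounds go back to Roth [Rot54], and Fourier methods were developed by Beck and Montgomery [BC87, Mon94]. The exponent $1/5$ occurs there when the directions are restricted [BT21, BM22]. We borrow Roth's principle of amplifying a rounding error, as well as a standard positivity argument. The additional difficulty is that curves may bend, branch and oscillate at every scale.

### 1.3 Our Contribution

Our main result is that, with multiple counting, the optimal maximum deviation is $\kappa^{-6/7}$ up to logarithmic factors. The unavoidable error is thus about $\kappa^{1/7}$ times the rounding error, whatever the shape of the zones. In terms of crossings with segments, we lower the exponent from $1/5$ to $1/7$ and prove that $1/7$ is optimal.

Table 1 shows that both the objective and the counting rule affect the rate. All results concern maps that serve all straight trips in a square. The lower bounds do not apply to a partition tailored to a fixed finite network.

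| counting | zones | deviation | prices | lower bound | upper bound | Theorems |
|---|---|---|---|---|---|---|
| multiple | either | maximum | any | $\kappa^{-6/7}\log^{-C}\kappa$ | $\kappa^{-6/7}\log^{3/7}\kappa$ | 4, 10 |
| multiple | either | root mean square | affine | $\kappa^{-6/7}\log^{-C}\kappa$ | $\kappa^{-6/7}\log^{3/7}\kappa$ | 4, 10 |
| either | either | mean absolute | any | $\kappa^{-1}$ | $\kappa^{-1}\log^2\kappa$ | 3 |
| single | arbitrary | root mean square | any | $\kappa^{-1}$ | $\kappa^{-1}$ | 3, 12 |

*Table 1: Bounds on the optimal deviation, up to constant factors. Means refer to uniform demand. All upper bounds use affine prices.*

Section 2 introduces the model, and Section 3 treats absolute deviations. Section 4 contains the main construction and Section 5 the matching lower bound. Section 6 concerns single counting, and Section 7 concludes.

## 2 General Problem Description

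The region is $S=[-\frac12,\frac12]^2$. A *trip* is a segment $W=[o,d]$ with $o,d\in S$, and its reference price is its length $|W|$. Norms of functions of trips, and the words "almost every", refer to the uniform distribution of $(o,d)$.

**Definition 1 (Zone map).** A *curve system* $\Gamma$ is a finite union of regular $C^1$ arcs that meet only in endpoints. A *zone map* consists of a curve system $\Gamma\subset S$ and a grouping of the components of $S\setminus\Gamma$ into finitely many zones, such that the two sides of each arc belong to different zones. The zones are *connected* if each is a single component.

Let $n(W)$ be the number of points of $W\cap\Gamma$. The zone function is $\sigma(W)=1+n(W)$ for multiple counting. For single counting, $\sigma(W)$ is the number of zones met by $W$.

**Definition 2 (Levels and deviations).** A *zone tariff* consists of a zone map, a counting rule and a price function $P$. It has *at most $\kappa$ levels* if $\sigma(W)\le\kappa$ for almost every trip. Its deviations $\mathrm{dev}_1$, $\mathrm{dev}_2$ and $\mathrm{dev}_\infty$ are the $L^1$, $L^2$ and $L^\infty$ norms of $P(\sigma(W))-|W|$.

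The lower bounds allow real-valued $P$. Hence all results transfer to reference prices $f+p|W|$ with $f\ge0$ and $p>0$, with the deviations multiplied by $p$.

Our constructions use prices $P(i)$ proportional to $i-1$. With or without a base amount, these are increasing and satisfy $P(i)\le P(i_1)+P(i_2)$ whenever $i_1+i_2\ge i+1$. By the criteria in [SU25], they have the no-elongation and no-stopover properties under both counting rules.

We write $X\lesssim Y$ for $X\le CY$, where $C$ denotes an absolute constant that may change between occurrences. We assume throughout that $\kappa$ is sufficiently large.

## 3 Absolute Deviations

We start with the objective of [SU25], for which the rounding error is almost attainable.

**Theorem 3.** *Every zone tariff with at most $\kappa$ levels has $\mathrm{dev}_1\gtrsim1/\kappa$. For either counting rule, there is a zone tariff with at most $\kappa$ levels, connected zones and affine prices such that $\mathrm{dev}_1\lesssim\kappa^{-1}\log^2\kappa$.*

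*Proof.* The distribution of $|W|$ has a bounded density, and at most $\kappa$ prices occur. This gives the lower bound.

Let $\lambda$ be an odd integer closest to $\kappa/3$. As zones, take the disks of radius $1/(4\lambda)$ around the points of $\lambda^{-1}\mathbb Z^2\cap S$, and the rest of $S$. By symmetry, it suffices to consider trips of slope $\theta\in[-1,1]$.

Scale by $\lambda$, and write $\|\cdot\|$ for the distance to $\mathbb Z$. The line $y=\theta t+y_0$ meets at most one disk with center in the column $t=i$. It meets one exactly if $\|i\theta+y_0\|\le\frac14\sqrt{1+\theta^2}$. By the Erdős–Turán inequality [KN74], the number of disks met by $W$ therefore differs from $\lambda|W|/2$ by
$$O\Big(1+\sum_{j=1}^{\lambda}\frac1j\min\Big\{\lambda,\frac1{\|j\theta\|}\Big\}\Big).$$
The slope has a bounded density, so the mean of this expression is $O(\log^2\lambda)$.

Up to $O(1)$, $\sigma(W)$ is the number of disks met for single counting and twice this number for multiple counting. Also, $\sigma(W)\le2\lambda+1\le\kappa$. Take $P(i)=2(i-1)/\lambda$ or $P(i)=(i-1)/\lambda$, respectively. ∎

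This map is poor for the maximum deviation, since a long horizontal trip can avoid all disks.

## 4 Zone Maps with Circular Borders

We use random shifts as in [Kor26a], but replace the parallel lines by circles. With $k$ families, this reduces the directional error from $k^{-2}$ to $k^{-3}$.

**Theorem 4.** *There are a zone map with $O(\kappa^2)$ connected zones and an affine price function such that, under both counting rules, the tariff has at most $\kappa$ levels and*
$$\mathrm{dev}_\infty\lesssim\kappa^{-6/7}\log^{3/7}\kappa.$$

*Proof.* Put $\lambda=\kappa/2$, $k=\lceil(\lambda^2/\log\lambda)^{1/7}\rceil$ and $q=\pi\lambda/(8k)$. For $j=1,\dots,k$, let $\varphi_j=2\pi j/k$ and choose $U_j\in(0,1)$ uniformly and independently. The borders are the parts in $S$ of the circles of radius 2 with centers
$$\sqrt{(i+U_j)/q}\;(\cos\varphi_j,\sin\varphi_j),\qquad i=0,1,2,\dots$$
The zones are the components of the complement. Only $O(\lambda)$ circles meet $S$, so there are $O(\lambda^2)$ zones.

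For a trip or a point $W$, let $K_W$ be the set of points at distance at most 2 from $W$. It is convex, has area $4\pi+4|W|$, and lies between the disks of radii 1 and 3 around the origin. Let $f_W(\varphi)$ be the square of its radial function. Define $N_W^\epsilon$ as the number of pairs $(i,j)$ with $(i+U_j)/q\le f_W(\varphi_j)+\epsilon$, so that $N_W^0$ counts the centers in $K_W$.

For almost every trip, a circle with center in $K_W$ meets $W$ twice, once or not at all, according to whether it encloses zero, one or two endpoints. Thus
$$n(W)=2N^0_W-N^0_o-N^0_d.\tag{1}$$

*Rounding error.* The count $N_W^\epsilon$ is a sum of $k$ independent variables, each within 1 of its mean $q(f_W(\varphi_j)+\epsilon)$. Apply Hoeffding's inequality with $\epsilon=\pm2/\lambda$ to the $O(\lambda^4)$ trips and points with endpoints in a grid of mesh $c/\lambda$, where $c$ is small. Moving the endpoints by $\gamma$ changes $f_W$ by $O(\gamma)$. By monotonicity in $\epsilon$, some choice of the $U_j$ therefore gives
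$$N_W^\epsilon=q\sum_jf_W(\varphi_j)+O\big(\sqrt{k\log\lambda}\big)\quad\text{for all }W\text{ and }|\epsilon|\le1/\lambda.\tag{2}$$

*Directional error.* The boundary of $K_W$ consists of two semicircles and two segments with matching tangents. Hence $f_W$ is $C^1$, and on each of at most four pieces its first three derivatives are $O(1)$. It follows that $f_W''$ has total variation $O(1)$ and that the $l$-th Fourier coefficient of $f_W$ is $O(|l|^{-3})$. Summing over the multiples of $k$ gives
$$\frac1k\sum_jf_W(\varphi_j)=\frac{\operatorname{area}(K_W)}{\pi}+O(k^{-3}).$$
Together with (1) and (2), this yields
$$n(W)=\lambda|W|+O\big(\lambda k^{-3}+\sqrt{k\log\lambda}\big)=\lambda|W|+O\big(\lambda^{1/7}\log^{3/7}\lambda\big).$$
With $P(i)=(i-1)/\lambda$, the claim follows for multiple counting.

*Single counting.* Choose $\varphi_j$ within $\pi/k$ of the direction of $W$. As $x$ moves along $W$, the value $f_x(\varphi_j)$ increases at rate at least 1. So any two points of $W$ at distance more than $1/q$ are separated by a circle.

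Suppose that $W$ re-enters a zone by crossing a circle. It has then crossed the same circle within the preceding distance $1/q$. The center of this circle is within $q^{-2}$ of the boundary of $K_W$. Since $q^{-2}=o(1/\lambda)$, it is counted in $N_W^0-N_W^{-1/\lambda}$. Each circle causes at most one re-entry, so by (2) the two zone functions differ by $O(\sqrt{k\log\lambda})$. ∎

## 5 Lower Bounds for Multiple Counting

The main step is a statement about curves that does not involve prices.

**Theorem 5.** *For every curve system $\Gamma\subset S$ and every $\lambda\ge2$,*
$$1+\big\|n(W)-\lambda|W|\big\|_2\gtrsim\lambda^{1/7}\log^{-C}\lambda.$$

The proof uses twice that crossing numbers are integers. We first compare the two routes between opposite corners of a thin parallelogram. Their difference has a small second moment. As it is an integer, its first absolute moment is equally small, which allows us to add up many such differences. We then compare the two routes along a triangle. If the error were too small, their difference would be close to a number in $[\frac14,\frac12]$, which is impossible for an integer.

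### 5.1 Reduction to a Periodic System

Let $R=\lambda/20$, and give $\mathbb T=\mathbb R^2/(R\mathbb Z)^2$ the uniform probability measure. Points have coordinates $(t,y)$. Put $e_\theta=(1,\theta)$, $I=[-1,1]$ and $J=[-2,2]$. For a family $F=(F_\theta)$ of functions on $\mathbb T$, write
$$\|F\|_{p,J}=\Big(\int_J\|F_\theta\|_{L^p(\mathbb T)}^p\,d\theta\Big)^{1/p},$$
and likewise for other intervals. We may assume that the norm in Theorem 5 is finite.

**Lemma 6.** *There are a curve system $\Gamma'$ on $\mathbb T$ and a number $\Delta$ with $1\le\Delta\lesssim1+\|n(W)-\lambda|W|\|_2$ such that*
$$D_\theta^\tau(x):=\#\{s\in[0,\tau]:x+se_\theta\in\Gamma'\}-\tau|e_\theta|$$
*satisfies $\|D^\tau\|_{2,J}\le\Delta$ for all $0<\tau\le R$.*

*Proof.* Denote the norm by $\Delta_0$. Rescale $S$ to $[0,20R]^2$, and let $D(z,x)$ be the number of crossings on $[z,x]$ minus its length.

For $x\in X=[2R,4R]\times[9R,11R]$ and $\theta\in J$, consider the points $z$ on the line through $x$ with slope $\theta$ whose first coordinate $t_z$ lies in $[0,R]$. They belong to the square. Let $U(x,\theta)$ be the average of $D(z,x)$ over them. Since $dz\ge R\,d\theta\,dt_z$, we have $\int_X\int_JU^2\lesssim R^2\Delta_0^2$. By additivity, the value of $D$ on almost every segment in $X$ with slope $\theta\in J$ is the difference of $U(\cdot,\theta)$ at its ends.

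By averaging, some axis-parallel square $X'\subset X$ of side $R$ satisfies $\int_{\partial X'}\int_JU^2\lesssim R\Delta_0^2$ and has $\partial X'\cap\Gamma$ finite. Let $\Gamma'$ be the periodic extension of $\Gamma\cap X'$.

Then $D_\theta^\tau(x)$ is a signed sum of $O(1)$ values of $U(\cdot,\theta)$. They are taken at the two ends of the segment and at its crossings with the copies of $\partial X'$. For uniform $x$, the ends are uniform in $X'$, and the crossings have density $O(1/R)$ on $\partial X'$. Hence $\|D^\tau\|_{2,J}\lesssim\Delta_0$. ∎

It remains to show that $\Delta^7\gtrsim R\log^{-C}R$. We may assume that $R$ is large and that $\Delta\le R$.

### 5.2 Fourier Estimates

Parametrize the arcs of $\Gamma'$ by arc length as $(t(s),y(s))$. We use two kinds of measures on $\Gamma'$:

- $\mu_\theta=|y'-\theta t'|\,ds$;
- $V_{\theta,b}$, which is $|t'|\,ds$ restricted to the points whose slope $y'/t'$ lies in $[\theta-b,\theta+b]$.

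The function $v\mapsto|y'-vt'|$ is $|t'|$-Lipschitz, and it is affine on either side of $y'/t'$. This gives the following fact.

> (∗) Any two difference quotients or derivatives of $v\mapsto\mu_v$ within $[\theta-b,\theta+b]$ differ by a signed measure $\nu$ with $|\nu|\le2V_{\theta,b}$.

For $\xi=(\omega,\rho)\in(\frac{2\pi}R\mathbb Z)^2$, let $\hat\nu(\xi)=R^{-2}\int e^{-i\xi\cdot x}d\nu(x)$. Put
$$\alpha_\theta=\omega+\rho\theta,\qquad m(\theta)=\hat\mu_\theta(\xi)-|e_\theta|\,\mathbf 1_{\xi=0},\qquad u(\theta)=\frac{m(\theta)}{i\alpha_\theta}.$$
The dependence on $\xi$ is suppressed. If $\rho\ne0$, then $\alpha_\theta$ vanishes at $\theta_\xi=-\omega/\rho$. By the area formula,
$$\hat D^\tau_\theta(\xi)=E_\tau(\alpha_\theta)\,m(\theta),\qquad\text{where }E_\tau(\alpha)=\int_0^\tau e^{is\alpha}ds.\tag{3}$$

Let $\mathcal E_\theta(\nu;r,A)$ be the sum of $|\hat\nu(\xi)|^2$ over the box $|\rho|\le r$, $|\alpha_\theta|\le A$. The next lemma is the standard positivity argument, cf. [Mon94].

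**Lemma 7.** *If signed measures $\nu_i$ satisfy $\sum_i|\nu_i|\le\nu$, and if $K,K'\ge1$, then*
$$\sum_i\mathcal E_\theta(\nu_i;Kr,K'A)\lesssim KK'\,\mathcal E_\theta(\nu;r,A).$$

*Proof.* The function $g(\xi)=(1-|\rho|/r)_+(1-|\alpha_\theta|/A)_+$ is the Fourier transform of a nonnegative integrable function on $\mathbb R^2$. By periodization, the polynomials $F_\zeta(x)=\sum_\xi g(\xi-\zeta)e^{i\xi\cdot x}$ satisfy $|F_\zeta|\le F_0$ for all $\zeta\in\mathbb R^2$. Therefore
$$\sum_i\sum_\xi g(\xi-\zeta)|\hat\nu_i(\xi)|^2\le R^{-4}\iint F_0(x-x')\,d\nu(x)\,d\nu(x')\le\mathcal E_\theta(\nu;r,A).$$
The larger box is covered by $O(KK')$ sets of the form $\{\xi:g(\xi-\zeta)\ge\frac14\}$. ∎

For $A\ge1/R$, define $B(A)=\frac15\min\{1,\sqrt{\Delta A}\}$.

**Lemma 8.** *Let $A\ge1/R$, $B=B(A)$ and $0<b\le B$. Then*
$$\int_J\sum_{|\alpha_\theta|\ge1/(2R)}|u(\theta)|^2\,d\theta\lesssim\Delta^2,\tag{4}$$
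$$\int_J\sum_{|\alpha_\theta|\le A}|m(\theta)|^2\,d\theta\lesssim\Delta AB^2\le\Delta^2A^2,\tag{5}$$
$$\int_I\mathcal E_\theta(V_{\theta,b};A/b,A)\,d\theta\lesssim\Delta A.\tag{6}$$

*Proof.* For $|\alpha|\ge1/(2R)$, the mean of $|E_\tau(\alpha)|^2$ over $\tau\in(0,R]$ is $\gtrsim\alpha^{-2}$. So (4) follows from Lemma 6, (3) and Parseval's identity.

Taking $\tau=1/A$ instead gives the bound $O(\Delta^2A^2)$ in (5), which suffices if $A\le1/\Delta$. If $A>1/\Delta$, Lemma 7 with $r\to\infty$ gives
$$\sum_{|\alpha_\theta|\le A}|\hat\mu_\theta|^2\lesssim\Delta A\sum_{|\alpha_\theta|\le1/\Delta}|\hat\mu_\theta|^2.$$
By the previous case, the last sum has integral $O(1)$ over $J$. This proves (5).

For (6), let $|\theta'|\le1+B$. Comparing densities shows that
$$4B\,V_{\theta',2B}\le\mu_{\theta'+4B}+\mu_{\theta'-4B}-2\mu_{\theta'}.$$
The Fourier coefficients of the right side are second differences of $m$, plus $O(B^2)$ at $\xi=0$. All three slopes lie in $J$. On the box $|\rho|\le A/B$, $|\alpha_{\theta'}|\le A$, we have $|\alpha_{\theta'\pm4B}|\le5A$. Lemma 7 and (5) yield
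$$\int_{-1-B}^{1+B}\mathcal E_{\theta'}(V_{\theta',2B};A/B,A)\,d\theta'\lesssim\Delta A+B^2\lesssim\Delta A.\tag{7}$$

If $|\theta-\theta'|\le B$, Lemma 7 also gives
$$\mathcal E_\theta(V_{\theta,b};A/b,A)\lesssim\frac Bb\,\mathcal E_\theta(V_{\theta,b};A/B,A)\le\frac Bb\,\mathcal E_{\theta'}(V_{\theta,b};A/B,2A).$$
When $\theta$ runs through a progression of step $3b$ in this range, the measures $V_{\theta,b}$ sum to at most $V_{\theta',2B}$. Apply Lemma 7 to each progression and integrate over its offset. This gives
$$\int_{\theta'-B}^{\theta'+B}\mathcal E_\theta(V_{\theta,b};A/b,A)\,d\theta\lesssim B\,\mathcal E_{\theta'}(V_{\theta',2B};A/B,A).$$
Now integrate over $\theta'$, use (7), and divide by $2B$. ∎

### 5.3 Thin Parallelograms

For $h>0$, define
$$Q_\theta^\tau(x)=D_\theta^\tau(x)+D_{\theta+h}^\tau(x+\tau e_\theta)-D_{\theta+h}^\tau(x)-D_\theta^\tau(x+\tau e_{\theta+h}).$$
The lengths cancel, so $Q_\theta^\tau$ is integer-valued. Write $\alpha=\alpha_\theta$, $\beta=\alpha_{\theta+h}$ and $s=(m(\theta+h)-m(\theta))/h$. By (3),
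$$\hat Q_\theta^\tau=ihE_\tau(\alpha)E_\tau(\beta)\big(\alpha s-\rho\,m(\theta)\big)=(e^{i\tau\alpha}-1)(e^{i\tau\beta}-1)\big(u(\theta+h)-u(\theta)\big),\tag{8}$$
where the last form requires $\alpha\beta\ne0$.

**Lemma 9.** *If $0<\tau\le R$ and $0<h\le B(1/\tau)/32$, then*
$$\|Q^\tau\|_{2,I}^2\lesssim\tau\Big(\Delta h^2\log\frac1h+\frac{\Delta^2}R\Big).$$

*Proof.* The coefficient at $\xi=0$ vanishes. For $\xi\neq0$, let $A$ and $A_1$ be the smallest numbers of the form $2^j/\tau$, $j\ge0$, with $A\ge\max\{|\alpha|,|\beta|\}$ and $A_1\ge\min\{|\alpha|,|\beta|\}$. Then
$$|E_\tau(\alpha)E_\tau(\beta)|\lesssim\frac1{AA_1}.$$
We group the pairs $(\theta,\xi)$ by $A$ and put $B=B(A)$.

*Case 1: $|\rho|\le8A/B$.* Here $|\beta-\alpha|\le A/4$, so $A_1\ge A/4$. By (∗), we have $s=(m(\theta+B)-m(\theta))/B+\hat\nu(\xi)$, where $|\nu|\le2V_{\theta,B}$ and $\nu$ does not depend on $\xi$. Thus
$$|\hat Q^\tau_\theta|\lesssim\frac hA\Big(\frac{|m(\theta)|+|m(\theta+B)|}B+|\hat\nu(\xi)|\Big).$$
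Moreover, $|\alpha_{\theta+B}|\le9A$. By (5), (6) and Lemma 7, this case contributes $O(\Delta h^2/A)$ to the squared norm.

*Case 2: $|\rho|>8A/B$.* Let $\theta^*\in\{\theta,\theta+h\}$ be the slope with the smaller value of $|\alpha_{\theta^*}|$. Let $r=2^j\cdot8A/B$, $j\ge0$, satisfy $r<|\rho|\le2r$. We subdivide into classes according to $A_1$, $r$ and the choice of $\theta^*$. Since $|\rho|h\le2A$, there are $O((1+\log(A\tau))\log\frac1h)$ classes for each $A$.

Put $b=4A/r$, so that $2h\le b\le B$. Define
$$K_\xi=\{v:|\alpha_v|\le1/R\},\qquad I^*=[\theta^*-2A_1/r,\ \theta^*+2A_1/r].$$
Then $K_\xi\subset I^*\subset[\theta-b,\theta+b]\subset J$. Let $M_\xi$ be the mean of $|m|$ on $K_\xi$.

Consider the secant $\psi(v)=m(\theta)+(v-\theta)s$. We have $\alpha s-\rho m(\theta)=-\rho\psi(\theta_\xi)$, and $\psi(\theta_\xi)$ is the mean of $\psi$ on $K_\xi$. Since $\psi(\theta^*)=m(\theta^*)$, we also have $|\psi-m|\le\int_{I^*}|m'(v)-s|\,dv$ on $I^*$. Consequently,
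$$|\hat Q^\tau_\theta|\lesssim|\rho hE_\tau(\alpha)E_\tau(\beta)|\,M_\xi+\frac hA\cdot\frac1{|I^*|}\int_{I^*}|m'(v)-s|\,dv.\tag{9}$$

Within a class, $I^*$ does not depend on $\xi$, and $|\rho|\le8A/b$. By Jensen's inequality, (∗), Lemma 7 and (6), the second term of (9) contributes $O(\Delta h^2/A)$ per class. Summing over all classes and all $A$, and including Case 1, gives $O(\tau\Delta h^2\log\frac1h)$.

We treat the first term of (9) for all classes together. Since $\rho h=\beta-\alpha$, its factor in front of $M_\xi$ is at most $2|E_\tau(\alpha)|+2|E_\tau(\beta)|$. Furthermore,
$$\int_{\mathbb R}|E_\tau(\alpha_\theta)|^2d\theta=\frac{2\pi\tau}{|\rho|},\qquad M_\xi^2\le\frac{|\rho|R}2\int_{K_\xi}|m(v)|^2dv.$$
Only frequencies with $K_\xi\subset J$ occur. By (5), the total contribution is therefore
$$\lesssim\tau R\int_J\sum_{|\alpha_v|\le1/R}|m(v)|^2dv\lesssim\frac{\tau\Delta^2}R.\qquad∎$$

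### 5.4 Thin Triangles

We use two classical facts about $L^p(\mathbb T)$ for $1<p\le2$.

- Restricting a Fourier series to an open or closed half-plane of frequencies is an operator of norm $O(1/(p-1))$. This is the theorem of M. Riesz, transferred to the torus by [dL65].
- If the spectrum of $f$ lies in $|\xi\cdot e|\le A$, then $\|f(\cdot+\tau e)-f\|_p\lesssim\tau A\|f\|_p$. This is Bernstein's inequality.

*Proof of Theorem 5.* Let $\varepsilon\le1/16$ be a positive absolute constant, to be fixed at the end. Put
$$a=\frac{\varepsilon^2}{\Delta^2},\qquad\tau_0=\frac1{2a^2},\qquad T=\frac{\Delta\tau_0}\varepsilon,\qquad\eta=\frac{\Delta^2\log R}R,\qquad p=1+\frac1{\log R}.$$
We may assume that $\Delta^7/R$ is sufficiently small in terms of $\varepsilon$, since otherwise we are done. Then $T\le R/160^2$ and $\sqrt{\Delta/R}\le a$. Choose $h$ between $\frac12\sqrt{\Delta/R}$ and $\sqrt{\Delta/R}$ such that $a/h$ is an integer.

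*Step 1: Small changes of slope.* For $\tau\le T$, Lemma 9 gives $\|Q^\tau\|_{2,I}^2\lesssim\eta\tau$. As $Q^\tau$ is integer-valued, $|Q^\tau|^p\le|Q^\tau|^2$. Hence $\|Q^\tau\|_{p,I}\lesssim(\eta\tau)^{1/p}$.

Extend $Q^\tau$ to negative $\tau$ by (8). Then $Q^{-\tau}$ is a translate of $Q^\tau$. For every positive integer $j$, $Q^\tau$ is a sum of $j^2$ translates of $Q^{\tau/j}$.

Fix a Schwartz function $\phi$ on $\mathbb R$ with integral 1 whose Fourier transform is supported in $(-1,1)$. For $1/T\le A\le1$, put
$$H_\theta^A=\int_{\mathbb R}A\,\phi(A\tau)\,Q_\theta^\tau\,d\tau.$$
Taking $j=\lceil A|\tau|\rceil$ and using $\eta/A\ge1/R$, we obtain
$$\|H^A\|_{p,I}\lesssim(\eta/A)^{1/p}\lesssim\eta/A.\tag{10}$$
If $\alpha_\theta$ and $\alpha_{\theta+h}$ have the same sign and modulus at least $A$, expanding the product in (8) gives
$$\hat H_\theta^A(\xi)=u(\theta+h)-u(\theta).\tag{11}$$

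*Step 2: The triangle.* For $\theta\in I_0=[-\frac12,\frac12]$, let
$$Z_\theta(x)=D^{\tau_0}_{\theta+a}(x)+D^{\tau_0}_{\theta-a}(x+\tau_0e_{\theta+a})-D_\theta^{2\tau_0}(x).$$
This is an integer minus $\tau_0(|e_{\theta+a}|+|e_{\theta-a}|-2|e_\theta|)$. The second derivative of $|e_v|$ lies in $[\frac12,1]$ for $|v|\le\frac34$, so the subtracted number lies in $[\frac14,\frac12]$. Hence
$$\|Z\|_{p,I_0}\ge\tfrac14.\tag{12}$$

Put $\theta_j=\theta+ja$ for $j\in\{-1,0,1\}$, and abbreviate $\beta_j=\alpha_{\theta_j}$. By (3), $\hat Z_\theta=\sum_jc_ju(\theta_j)$ with
$$c_1=e^{i\tau_0\beta_1}-1,\qquad c_{-1}=e^{i\tau_0\beta_1}(e^{i\tau_0\beta_{-1}}-1),\qquad c_0=1-e^{2i\tau_0\beta_0}.$$
If $\beta_j=0$, the product $c_ju(\theta_j)$ is understood through (3). We have $\sum_jc_j=0$ and $|c_ju(\theta_j)|\le2\tau_0|m(\theta_j)|$.

Let $\Lambda=\max_j|\beta_j|=|\beta_0|+a|\rho|$. Divide the frequencies with $\Lambda\ge3/T$ into shells $A\le\Lambda<2A$, where $A$ runs through the numbers $3\cdot2^l/T\le1/\tau_0$ with $l\ge0$. For the largest $A$, let the shell be all of $\Lambda\ge A$. There are $O(\log R)$ shells.

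On each shell, the multipliers $c_j$ have $L^p$ norm $O(\tau_0A)$. This is trivial on the last shell and follows from Bernstein's inequality on the others. Each frequency region below is a Boolean combination of $O(1)$ half-planes, so restricting to it costs a factor of at most $\log^CR$.

*Step 3: The part of a shell with $|\beta_0|\ge2a|\rho|$.* Here all $\alpha_v$ with $|v-\theta|\le a$ have the same sign and modulus at least $\Lambda/3\ge A/3$. Write
$$\hat Z_\theta=c_1\big(u(\theta_1)-u(\theta_0)\big)-c_{-1}\big(u(\theta_0)-u(\theta_{-1})\big).$$
By (11), each difference is a sum of $a/h$ terms of the form $\hat H^{A/3}_{\theta+lh}$. By (10), this part of $Z$ has norm
$$\lesssim\tau_0A\cdot\frac ah\cdot\frac\eta A\,\log^CR\lesssim\frac\eta{ah}\log^CR.$$

*Step 4: The part of a shell with $|\beta_0|<2a|\rho|$.* Here $|\rho|\ge A/(3a)$ and $|\theta-\theta_\xi|<2a$. Fix $w\in h\mathbb Z\cap[\frac14,\frac12]$, the same for all shells. We treat each term $c_ju(\theta_j)$ separately and set aside its frequencies with $|\beta_j|<1/T$.

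Suppose that $|\beta_j|\ge1/T$ and $\beta_j\rho>0$. For $l\ge0$, the numbers $\alpha_{\theta_j+lh}$ then have the same sign and modulus at least
$$A_l=\frac1T+\frac{lhA}{3a}.$$
By (11),
$$u(\theta_j)=u(\theta+w)-\sum_{0\le l<(w-ja)/h}\hat H^{A_l}_{\theta_j+lh}(\xi).$$
All these slopes lie in $I$, and $1/T\le A_l\le1$. If $\beta_j\rho<0$, we decrease the slope instead and obtain the analogous formula with $u(\theta-w)$.

Set aside the terms $c_ju(\theta\pm w)$. By (10) and $\tau_0A\le1$, the sums contribute a norm of
$$\lesssim\tau_0A\sum_l\frac\eta{A_l}\,\log^CR\lesssim\Big(\eta T+\frac\eta{ah}\Big)\log^CR.$$

*Step 5: The remaining terms.* We bound these in $\|\cdot\|_{2,I_0}$, which dominates $\|\cdot\|_{p,I_0}$.

The terms with $\Lambda<3/T$, and those set aside because $|\beta_j|<1/T$, all have $|\beta_j|<3/T$. By (5), their total norm is $O(\tau_0\Delta/T)=O(\varepsilon)$.

The terms $c_ju(\theta\pm w)$ of all shells together have squared norm
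$$\lesssim\sum_\pm\int_{I_0}\ \sum_{\xi:\ \rho\ne0,\ |\theta-\theta_\xi|<2a}|u(\theta\pm w)|^2\,d\theta.$$
Substitute $v=\theta\pm w\in J$. Then $|\alpha_v|\ge|\rho|/8\ge1/(2R)$. For given $v$ and $\xi$, only a fraction $O(a)$ of the admissible values of $w$ satisfy $|v\mp w-\theta_\xi|<2a$. By (4), the average of the expression over $w$ is $O(a\Delta^2)=O(\varepsilon^2)$. We choose $w$ accordingly.

Combining Steps 3 to 5 with (12) yields
$$\frac14\le C\varepsilon+C\Big(\eta T+\frac\eta{ah}\Big)\log^CR,$$
where $C$ does not depend on $\varepsilon$. Fix $\varepsilon\le1/(8C)$. For this $\varepsilon$,
$$\eta T\lesssim\frac{\Delta^7}R\log R\qquad\text{and}\qquad\frac\eta{ah}\lesssim\Big(\frac{\Delta^7}R\Big)^{1/2}\log R.$$
It follows that $\Delta^7\gtrsim R\log^{-C}R$. ∎

### 5.5 From Crossings to Prices

For the maximum deviation, we now show that any accurate price function forces the number of crossings to be nearly proportional to the length.

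**Theorem 10.** *Every zone tariff with multiple counting and at most $\kappa$ levels satisfies*
$$\mathrm{dev}_\infty\gtrsim\kappa^{-6/7}\log^{-C}\kappa.$$
*If its price function is affine, the same bound holds for $\mathrm{dev}_2$.*

*Proof.* Let $\delta$ be the deviation in question. It is positive by Theorem 3, and we may assume that it is small. It suffices to find $\lambda$ with
$$1/\delta\lesssim\lambda\lesssim\kappa\qquad\text{and}\qquad\|n(W)-\lambda|W|\|_2\lesssim\delta\lambda.\tag{13}$$
Indeed, Theorem 5 then gives $\delta\gtrsim\lambda^{-6/7}\log^{-C}\lambda$.

*Maximum deviation.* Almost every line meets $\Gamma$ in finitely many points, and almost all trips on it satisfy $\sigma(W)\le\kappa$ and $|P(\sigma(W))-|W||\le\delta$. Orient these lines, and call their half-open segments $[o,d)$ in the interior of $S$ *good*. Moving the endpoints slightly backward shows that every good segment satisfies both inequalities.

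For good segments, we claim that
$$|W|>|W'|+2\delta\quad\text{implies}\quad n(W)>n(W').\tag{14}$$
Otherwise, some subsegment of $W'$ has exactly $n(W)$ crossings and hence the same price as $W$. This is impossible because the lengths differ by more than $2\delta$.

Let $G$ be the largest number of crossings on a good segment of length at most $3\delta$. By (14), $G\ge1$. The counts of two good segments of equal length differ by at most $G$. This is clear for lengths up to $3\delta$. For larger lengths, shorten one segment by $3\delta$ and apply (14).

Fix a good segment of length 1, identify it with $[0,1)$, and let $\lambda\le\kappa$ be its number of crossings. By (14), $\lambda\ge\lfloor1/(6\delta)\rfloor G$. The function $F(t)=n([0,t))-\lambda t$ satisfies $F(1)=0$ and
$$|F(t+t')-F(t)-F(t')|\le G\qquad\text{for }t,t'\ge0,\ t+t'\le1.$$
Put $M=\sup|F|$. For $t\le\frac12$, the choice $t'=t$ gives $|F(t)|\le(M+G)/2$. For $t>\frac12$, the choice $t'=1-t$ then gives $|F(t)|\le(M+3G)/2$. Thus $M\le3G$.

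Every good segment of length at most 1 therefore has $|n(W)-\lambda|W||\le4G$. Longer ones split into two such segments. As $G\lesssim\delta\lambda$, this proves (13).

*Affine prices.* Write the price error as $\mathrm{err}(W)=\gamma_0+\gamma_1n(W)-|W|$. For the midpoint $z$ of almost every trip,
$$\mathrm{err}([o,z])+\mathrm{err}([z,d])-\mathrm{err}([o,d])=\gamma_0.$$
The pairs $(o,z)$ and $(z,d)$ have density at most 4. Hence $|\gamma_0|\le5\delta$ and $\|\gamma_1n(W)-|W|\|_2\le6\delta$.

For small $\delta$, this forces $\gamma_1\kappa\gtrsim1$. Since $|W|$ has a bounded density, its distance to $\gamma_1\mathbb Z$ has norm $\gtrsim\min\{1,\gamma_1\}$. So $\gamma_1\lesssim\delta$, and $\lambda=1/\gamma_1$ satisfies (13). ∎

If all zones are convex, the two counting rules agree on almost every trip. Theorem 10 then holds for single counting as well.

## 6 Single Counting with Arbitrary Zones

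Single counting ignores repeated entries. A disconnected zone can therefore be nearly invisible from all directions outside a chosen interval. The tool is the classical Venetian blind construction [Dav52, Fal86], and we include a proof of the version that we need. Sets of lines are measured with the motion-invariant measure.

**Lemma 11.** *Let $Y$ be a segment, let $\Theta$ be a nondegenerate closed interval of directions not containing that of $Y$, and let $\epsilon>0$. There is a finite union $F$ of segments within distance $\epsilon$ of $Y$ with the following properties:*

- *Every line that meets $Y$ and has its direction in $\Theta$ meets $F$.*
- *The lines that meet $F$ and have their direction outside $\Theta$ have measure less than $\epsilon$.*

*Proof.* A fixed linear map changes distances and the measure of lines by bounded factors. So we may assume that $\Theta$ consists of the vertical direction and all nonpositive slopes.

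Take a segment of positive slope, keep its lower end, and increase its width or its height. Every line with direction in $\Theta$ that met the old segment meets the new one. If we first cut the segment into short pieces and apply this operation to each piece, the new set is arbitrarily close to the old one.

First increase the widths until all pieces have a small slope $s_0$, and let $L$ be their total width. Then repeatedly cut the pieces and increase only their heights, raising the slope in steps of $\gamma$ until it exceeds $1/s_0$. The total width remains $L$.

Consider the stage with slope $s$ and any slope within $\gamma$ of $s$. The lines of this slope that meet the set have intercepts of measure at most $\gamma L$. If the later cuts are fine enough, this measure is at most $2\gamma L$ for the final set $F$. So the lines that meet $F$ with slope in $[s_0,1/s_0]$ have measure $O(\gamma L)$. The measure for the other positive slopes tends to zero with $s_0$. Choose first $s_0$ and then $\gamma$ small enough. ∎

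**Theorem 12.** *There is a zone tariff with single counting, at most $\kappa$ zones that need not be connected, and affine prices such that $\mathrm{dev}_2\lesssim1/\kappa$.*

*Proof.* Put $\lambda=\kappa/3$. Divide the directions into intervals $\Theta_i$ of length at most $1/\lambda$, and choose a unit vector $g_i$ with direction in $\Theta_i$. For integers $|j|\le\lambda$, apply Lemma 11 with $\Theta_i$ to each nondegenerate segment
$$Y_{ij}=\{x\in S:\lambda\,x\cdot g_i=j\}.$$
This gives sets $F_{ij}$.

Perturb their finitely many segments so that no two overlap in more than a point. Delete small neighborhoods of the crossings and the parts near or outside $\partial S$. Thicken what remains to disjoint thin rectangles. These changes affect the incidences only for a set of trips of arbitrarily small measure.

Let zone $j$ consist of the rectangles from all $F_{ij}$, and let the rest of $S$ be one further zone. There are at most $2\lambda+2\le\kappa$ zones.

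For small enough $\epsilon$, the following holds outside a set of trips of measure $\kappa^{-2}$. A trip with direction in $\Theta_i$ meets no rectangle from $F_{i'j}$ with $i'\ne i$. Apart from $O(1)$ values of $j$ at its ends, it meets zone $j$ exactly if it crosses $Y_{ij}$. Hence $\sigma(W)=\lambda|W|+O(1)$.

Charge $(\sigma(W)-1)/\lambda$. The deviation is then $O(1/\kappa)$ on these trips and $O(1)$ on the exceptional ones. ∎

Theorems 10 and 12 separate the two counting rules. For arbitrary zones and affine prices, the optimal root mean square deviations differ by a factor of $\kappa^{1/7}$, up to logarithms.

## 7 Conclusion and Further Research

For straight trips in a square, we have determined the accuracy of multiple counting up to logarithmic factors. The mean absolute deviation can be nearly as small as the rounding error $1/\kappa$. The maximum deviation, and for affine prices also the root mean square deviation, has the larger order $\kappa^{-6/7}$. Requiring connected zones and the no-elongation and no-stopover properties does not change these exponents.

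Several cases remain open. For single counting, our results only place the optimal maximum deviation between the orders $\kappa^{-1}$ and $\kappa^{-6/7}\log^{3/7}\kappa$. The same gap remains for the root mean square deviation under single counting with connected zones, and under multiple counting with nonaffine prices. Finally, the results are asymptotic. Whether circular borders are useful for the small values of $\kappa$ found in practice would have to be tested computationally.
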